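# Interval Estimation of Individual-Level Causal Effects at the Regression Rate, Without Quantile or Density Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the sharp bounds on the conditional average treatment effect (CATE) under the marginal sensitivity model with parameter $\Gamma$. The kernel estimator of Kallus, Mao and Zhou is pointwise consistent for a generally wider interval. Later estimators reach the sharp interval, but their rates rest on a bounded outcome density and an accurate estimate of a conditional quantile. We show that both requirements can be removed. Suppose the nominal propensity is known, and a function class approximates the bounds on each potential outcome at level 1 and on a short range of levels starting at $\Gamma$. Then the sharp interval can be learned at the entropy rate for regression over that class with $n/\Gamma$ observations. This holds for every class, every covariate distribution and every bounded outcome. Over Hölder classes we obtain the pointwise, $L^2$ and uniform minimax rates, jointly in $n$ and $\Gamma$. We also prove that structure at an isolated level does not suffice, quantify the cost of estimating the propensity, and derive regret rates for personalized decisions.

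## 1 Introduction

Treating individuals well requires knowing how the effect of treatment varies with their covariates. In observational data this function, the CATE, is identified only under assumptions that cannot be tested, most often that no confounder has gone unrecorded. A sensitivity analysis limits the strength of hidden confounding and reports an interval of possible effects for each individual.

Kallus, Mao and Zhou [10] introduced an estimator of such intervals. Their Theorem 1 gives pointwise consistency when outcomes are bounded, the nominal propensity is known, the propensity and outcome density are twice differentiable in the covariates, and the bandwidth satisfies $h\to0$ and $nh^{2d}\to\infty$. It states no rate, and the limiting interval was later found to be wider than necessary [5, 17]. The B-Learner [17] targets the sharp interval. Its error bound assumes a bounded outcome density and contains the squared error of a first-stage quantile estimate, even when the propensity is known.

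That quantile can be much harder to learn than the bounds. For a binary outcome, the bounds can be Lipschitz while the quantile is the indicator of an arbitrary open set. We therefore ask whether assumptions on the bounds alone can give the usual regression rate. They can, provided they hold over a range of sensitivity levels, as the bounds are in any case reported in practice. We make the following contributions.

- We prove a finite-sample oracle inequality for the sharp bounds (Theorem 1). The error is at most a constant times the approximation error plus $\sqrt{\Gamma\cdot\text{complexity}/n}$, for an arbitrary dictionary of functions. There is no quantile term and no condition on any density.
- We give a local estimator whose guarantee holds simultaneously for all $\Gamma\ge1$ (Theorem 2). For $s$-Hölder bounds in dimension $d$ its pointwise rate is $(\Gamma/n)^{s/(2s+d)}$, with no logarithmic loss. This rate is minimax in both $n$ and $\Gamma$ (Theorem 3).
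- We show that uniform consistency is impossible if structure is assumed only at an isolated level, or only for the CATE bounds (Theorem 4).
- We obtain regret rates for the derived policy (Theorem 5). We also show that propensity error costs first order in general, and at most second order when the outcome density is bounded (Theorems 4 and 6).

The main idea is that the bounds at nearby levels determine a substitute for the quantile. The substitute need not be close to the quantile, but it has nearly the same loss. It also lies in a class that is no harder to learn than the class containing the bounds.

## 2 Related work

**Learning CATE.** Under unconfoundedness, Kennedy et al. [13] and Liu and Neykov [16] give minimax rates when the CATE is smoother than the nuisance functions. Our benchmark is the classical rate for regression within each treatment arm [20, 21, 25].

**Sensitivity analysis and partial identification.** The model is due to Tan [22]. Dorn and Guo [5] and Dorn, Guo and Kallus [6] found its sharp bounds, and Frauen et al. [8] generalized them. We use the formula of [6], together with its observation that a wrong quantile makes the bound conservative. Jesson et al. [9] give a neural version of the estimator of [10]. Yadlowsky et al. [24] obtain sieve rates in Rosenbaum's model, where the bound itself minimizes a weighted squared loss and no quantile appears.

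The closest result is that of Oprescu et al. [17], which builds on [11]. For a convex class with bracketing entropy $\epsilon^{-p}$, $p<2$, their Theorem 1 and Corollary 1 give the $L^2$ rate $n^{-1/(2+p)}$, plus a product of nuisance errors, plus the norm of the squared quantile error. They model only the CATE bound at one level, so their assumptions and ours are not nested. Theorem 4 shows that such a model alone permits no uniform guarantee.

**Conditional value at risk.** The sharp bounds involve a conditional value at risk (CVaR) [19], which is commonly learned by first fitting a quantile [2]. Li, Zhang and He [15] study linear CVaR regression without a linear quantile model. For a single distribution, the effective sample size is known to be $n$ times the tail probability [23]. We use three standard devices: chaining [7], estimation by pairwise comparisons [3], and Lepski's rule [14]. To our knowledge, the cascade construction of Section 4.2 and the guarantees it yields are new.

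**Personalized decision making.** Minimax-regret policies under this model are studied in [10, 12]. Our regret bound uses the margin argument of Audibert and Tsybakov [1].

## 3 Problem Set-up

We observe $n$ independent copies of $(X,T,Y)$. The covariate $X$ has law $P_X$ on a measurable space $\mathcal X$, the treatment is $T\in\{0,1\}$, and $Y=Y(T)\in[-1,1]$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. We fix versions of all conditional laws and write
$$e_t(x)=\mathbb P(T=t\mid X=x)\in(0,1),\qquad m_t(x)=\mathbb E[Y\mid X=x,T=t].$$

**Definition 1 (Marginal sensitivity model).** The model at level $\Gamma\ge1$ holds if there is an unobserved variable $U$ such that $(Y(0),Y(1))$ is independent of $T$ given $(X,U)$, and the odds of treatment given $(X,U)$ are within a factor $\Gamma$ of the odds given $X$.

Our estimators use a working propensity $\hat e_t:\mathcal X\to[0,1]$, which we treat as fixed. It may be fitted on separate data. In the setting of [10], $\hat e_t=e_t$.

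## 4 An Interval Estimator for the Sharp CATE Bounds

### 4.1 Population estimands

For a bounded variable $W$ with quantile function $Q_W$, the CVaR is [19]
$$\mathsf C_\Gamma(W)=(1+\Gamma)\int_{\Gamma/(1+\Gamma)}^1Q_W(v)\,dv=\min_{q\in\mathbb R}\{q+(1+\Gamma)\mathbb E(W-q)_+\}.\tag{1}$$
Let $\omega_\Gamma=1-1/\Gamma$. By [6], in the form stated in [17, Result 1], the sharp upper bound on $\mathbb E[Y(t)\mid X=x]$ is
$$\overline\mu_t(x;\Gamma)=m_t(x)+(1-e_t(x))\,\omega_\Gamma\{\mathsf C_\Gamma(Y\mid X=x,T=t)-m_t(x)\}.\tag{2}$$
The sharp lower bound $\underline\mu_t$ is the negative of (2) computed for $-Y$. The sharp CATE bounds are
$$\overline\tau=\overline\mu_1-\underline\mu_0,\qquad\underline\tau=\underline\mu_1-\overline\mu_0.$$
These can be strictly tighter than the limits in [10]. If $e_t=1/2$ and $Y$ is a fair sign, (2) equals $(\Gamma-1)/(2\Gamma)$, whereas the upper bound of [10] equals $(\Gamma-1)/(\Gamma+1)$.

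By symmetry it suffices to estimate one of the four functions $\overline\mu_t,\underline\mu_t$. We fix an arm $t$ and write
$$\mu=\overline\mu_t,\quad e=e_t,\quad\hat e=\hat e_t,\quad m=m_t=\mu(\cdot;1),\quad D_i=\mathbb I(T_i=t).$$
We also fix $\kappa\in(0,1]$. The levels at which we need structure are
$$\mathcal G_\Gamma=\{1\}\cup[\Gamma,(1+\kappa)\Gamma]\quad\text{for }\Gamma>1,\qquad\mathcal G_1=\{1\}.$$

**Definition 2 (Approximation and propensity errors).** For a function class $\mathcal F$ and $B\subseteq\mathcal X$, let
$$\operatorname{app}_B(\mathcal F;\Gamma)=\sup_{\Gamma'\in\mathcal G_\Gamma}\ \inf_{f\in\mathcal F}\ \sup_{x\in B}|\mu(x;\Gamma')-f(x)|,\qquad\eta_B=\sup_{x\in B}|\hat e(x)-e(x)|.$$
We omit the subscript when $B=\mathcal X$.

### 4.2 The functional interval estimator

Put $V=(1-\hat e(X))Y$. For a threshold $q\in\mathbb R$, define the score
$$\psi_i(q)=Y_i+\omega_\Gamma\{q-V_i+(1+\Gamma)(V_i-q)_+\}.$$
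Let $\tilde\mu$ be (2) with $\hat e$ in place of $e$. By (1),
$$\mathbb E[\psi_i(q)\mid X_i=x,T_i=t]=\tilde\mu(x;\Gamma)+\mathcal E(x,q),\qquad|\tilde\mu-\mu|\le2|\hat e-e|,\tag{3}$$
where $\mathcal E(x,q)\ge0$ is the *excess loss* of the threshold. We choose thresholds from the following kind of class.

**Definition 3 (Cascades).** Let $\mathcal P_1,\dots,\mathcal P_J$ be finite sets of functions, where $J\ge0$. A choice of $p_k\in\mathcal P_k$ generates
$$q_0=1,\qquad q_k=\max\{q_{k-1}-2^{2-k},\ \min(q_{k-1},p_k)\}.\tag{4}$$
The cascade class $\mathcal Q$ consists of all the functions $q_k$, $0\le k\le J$, generated in this way. It has *complexity* $H_0$ if $\log|\mathcal P_k|\le kH_0$ for all $k$.

For nonnegative weights $a=(a_i)$ supported on $\{i:T_i=t\}$, set
$$S_\Gamma(a)=\min_{q\in\mathcal Q}\sum_ia_i\psi_i(q(X_i)).$$
For signed weights set $S_\Gamma(a)=S_\Gamma(a_+)-S_\Gamma(a_-)$. This statistic estimates $\sum_ia_i\mu(X_i;\Gamma)$. It plays the part that $\sum_ia_iY_i$ plays in ordinary regression.

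The functions $p_k$ will be difference quotients in the sensitivity level. For $\Gamma>1$ and an accuracy $\epsilon>0$, put
$$\lambda_k=\frac{20\cdot2^k\epsilon}{\omega_\Gamma},\qquad K=\#\{k\ge1:\lambda_k\le\kappa/3\},\qquad\Gamma_k=\frac{\Gamma+\lambda_k}{1-\lambda_k}\quad(k\le K).\tag{5}$$
Then $\Gamma_k\in\mathcal G_\Gamma$, because $(3+\kappa)/(3-\kappa)\le1+\kappa$. Given candidates $f_0,f_1,f_2$ for the bounds at levels $1,\Gamma,\Gamma_k$, define
$$p_k[f_0,f_1,f_2]=(1-\hat e)f_0+\frac1{\lambda_k}\left\{\frac{f_1-f_0}{\omega_\Gamma}-(1-\lambda_k)\frac{f_2-f_0}{\omega_{\Gamma_k}}\right\}+2^{-k-1}.\tag{6}$$

**The global estimator.** Fix $\Gamma$ and a *dictionary*, meaning any sequence of measurable functions $\mathcal X\to[-1,1]$. Let $\mathcal F_\Delta$ consist of its first $\lfloor\exp\Delta\rfloor$ elements. Write
$$\epsilon_\Delta=\sqrt{\Gamma\Delta/n},\qquad\|f\|_n^2=\frac1n\sum_iD_if(X_i)^2.$$
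For each $\Delta\in\{1,\dots,n\}$, use (5) with $\epsilon=\epsilon_\Delta$. Take $J=K$, and let $\mathcal P_k$ consist of the functions (6) with $f_0,f_1,f_2\in\mathcal F_\Delta$. If $\Gamma=1$, take $J=0$. This cascade class has complexity $3\Delta$.

With $a_i^{f,f'}=D_i(f-f')(X_i)/n$, define
$$\Phi_\Delta(f,f')=\|f\|_n^2-\|f'\|_n^2-2S_\Gamma(a^{f,f'}),\qquad\hat f_\Delta\in\arg\min_{f\in\mathcal F_\Delta}\max_{f'\in\mathcal F_\Delta}\Phi_\Delta(f,f').$$
Let $c_\kappa=10^4/\kappa$. Let $\hat\Delta$ be the least $\Delta$ such that $\|\hat f_\Delta-\hat f_{\Delta'}\|_n\le3c_\kappa\epsilon_{\Delta'}$ for all $\Delta'\in\{\Delta,\dots,n\}$. The estimator is $\hat\mu^{\rm glob}(\cdot;\Gamma)=\hat f_{\hat\Delta}$.

**The local estimator.** Let $\mathcal X=[0,1]^d$, and let $B\subseteq\mathcal X$ be an axis-parallel cube of side $h$. Let $\Pi$ be the polynomials of degree at most $r$, and $N=\dim\Pi$. Write $u(x)\in[0,1]^N$ for the vector of monomials in the coordinates that rescale $B$ to the unit cube.

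For $k\le J=\lceil\log_2n\rceil$, let $\mathcal P_k$ be a maximal $2^{-k-2}$-separated subset, in the supremum norm on $B$, of
$$\{p\in\Pi+(1-\hat e)\Pi:\ \sup_B|p|\le2\}.$$
The volume bound gives $|\mathcal P_k|\le(1+2^{k+4})^{2N}$. This cascade class therefore has complexity $9N$, and it does not depend on $\Gamma$.

Put $I_B=\{i:T_i=t,\ X_i\in B\}$ and $G=\sum_{i\in I_B}u(X_i)u(X_i)^\top$. Let $\ell_i=G^{-1}u(X_i)$ for $i\in I_B$. Set $\ell_i=0$ if $i\notin I_B$ or if $G$ is singular. For $x\in B$ the estimator is
$$\hat\mu^{\rm loc}(x;\Gamma)=\sum_{j=1}^Nu_j(x)\,S_\Gamma\big((\ell_{ij})_i\big),\quad\text{truncated to }[-1,1].$$

### 4.3 Approximating the adversarial threshold

Two facts drive the analysis. The first is that an approximation of the bounds yields a cascade whose excess loss has the same order at every point. Differencing in (6) amplifies errors by a factor $1/\lambda_k$. Taking the minimum over $k$ selects, separately at each $x$, a scale at which this does no harm.

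**Proposition 1.**

(a) If $\epsilon=\epsilon_\Delta\ge\max\{\operatorname{app}(\mathcal F_\Delta;\Gamma),\eta\}$, the global cascade class at index $\Delta$ contains a function $q$ with $\mathcal E(x,q(x))\le240\epsilon/\kappa$ for all $x$.

(b) If $\epsilon\ge\max\{\operatorname{app}_B(\Pi;\Gamma),\eta_B,1/n\}$, the local cascade class contains a function satisfying the same bound for all $x\in B$.

The second fact is that the number of scales has no statistical cost, since the steps in (4) shrink geometrically. The steps also all point downward, which gives the optimal dependence on $\Gamma$.

**Proposition 2.** Condition on $(X_i,T_i)_{i\le n}$. Fix nonnegative weights $a$ supported on arm $t$, a cascade class of complexity $H_0$, and $z\ge1$. Put $H=H_0+z$ and
$$R_\Gamma=51\|a\|_2\sqrt{\Gamma H}+168\|a\|_\infty\Gamma H.$$
With probability at least $1-7\exp(-z)$, simultaneously for all $\Gamma\ge1$,
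$$-R_\Gamma\le S_\Gamma(a)-\sum_ia_i\tilde\mu(X_i;\Gamma)\le R_\Gamma+2\min_{q\in\mathcal Q}\sum_ia_i\mathcal E(X_i,q(X_i)).$$

### 4.4 Sharpness guarantees

Let $\|f\|_{(t)}^2=\mathbb E[e_t(X)f(X)^2]$. Under overlap this is equivalent to the $L^2(P_X)$ norm. Define the oracle error
$$\mathcal R_n(\Gamma)=\min_{\Delta=1,2,\dots}\left\{\operatorname{app}(\mathcal F_\Delta;\Gamma)+\sqrt{\Gamma\Delta/n}\right\}.$$

**Theorem 1 (Oracle inequality).** There is a universal constant $C$ with the following property. For every dictionary, every law with $|Y|\le1$, and all $n,\Gamma,z\ge1$, with probability at least $1-13\exp(-z)$,
$$\|\hat\mu^{\rm glob}(\cdot;\Gamma)-\mu(\cdot;\Gamma)\|_{(t)}\le\frac C\kappa\left\{\mathcal R_n(\Gamma)+\eta+\sqrt{\frac{\Gamma z}n}\right\}.$$

With a known propensity, $\eta=0$ and no nuisance term remains. The propensity, the outcome distribution and the covariate distribution need no regularity of their own. Under overlap, applying the theorem to the four functions $\overline\mu_t,\underline\mu_t$ bounds the $L^2(P_X)$ error of both CATE endpoints.

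**Corollary 1.** Suppose that all $\mu(\cdot;\Gamma')$, $\Gamma'\in\mathcal G_\Gamma$, lie in a given class whose supremum-norm $\epsilon$-entropy is $O(\epsilon^{-p})$, for some $p>0$. Then a dictionary depending only on that class gives $\mathcal R_n(\Gamma)\le C(\Gamma/n)^{1/(2+p)}$ whenever $\Gamma\le n$. The constant depends only on the entropy bound.

**Theorem 2 (Local guarantee).** Suppose that $X$ has a density $\varphi$ on $B$ with $\delta\le e\varphi\le1/\delta$. There is $C=C(d,r,\delta,\kappa)$ such that, for each $z\ge1$, with probability at least $1-C\exp(-z)$,
$$\sup_{x\in B}|\hat\mu^{\rm loc}(x;\Gamma)-\mu(x;\Gamma)|\le C\left\{\operatorname{app}_B(\Pi;\Gamma)+\eta_B+\sqrt{\frac{\Gamma z}{nh^d}}\right\}\quad\text{for all }\Gamma\ge1.$$

For $s>0$ take $r=\lceil s\rceil-1$. Let $\Sigma(s,L)$ be the class of functions on $[0,1]^d$ whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$.

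**Corollary 2.** Suppose that the design condition of Theorem 2 holds on $[0,1]^d$, that $\hat e=e$, and that $\mu(\cdot;\Gamma')\in\Sigma(s,L)$ for all $\Gamma'\in\mathcal G_\Gamma$. Let $\nu=n/\Gamma\ge3$. Apply the local estimator on a regular partition into cubes. Suitable choices of $h$ give, respectively,
$$\sup_x\big(\mathbb E|\hat\mu^{\rm loc}-\mu|^2(x;\Gamma)\big)^{1/2}\le C\nu^{-\frac s{2s+d}},\qquad\mathbb E\sup_x|\hat\mu^{\rm loc}-\mu|(x;\Gamma)\le C\left(\frac{\log\nu}\nu\right)^{\frac s{2s+d}},$$
where $C$ depends only on $(s,L,d,\delta,\kappa)$.

The distributional hypotheses of [10] supply the structure we need at every level.

**Corollary 3.** Let $\mathcal X=[0,1]^d$ and $\hat e_t=e_t$, and fix $\Gamma$. As in [10, Theorem 1], suppose that the propensities are bounded away from zero, and that $e_t(x)$ and the density $f_t(y\mid x)$ of $\mathbb P(T=t,Y\in dy\mid X=x)$ have uniformly bounded first and second derivatives in $x$. Then:

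(a) For any $P_X$, the global estimator with a suitable dictionary estimates the sharp CATE bounds with $L^2(P_X)$ error $O_p(n^{-2/(4+d)})$.

(b) Under the design condition of Theorem 2, the local estimator is pointwise consistent for the sharp bounds whenever $h\to0$ and $nh^d\to\infty$.

### 4.5 Lower bounds

We first show that the effective sample size $n/\Gamma$ cannot be improved. Fix $P_X$ and a class $\mathcal F$ closed under multiplication by constants in $[0,1]$. Let $\mathcal M(\mathcal F,\Gamma)$ consist of the laws with covariate distribution $P_X$, $e_t\equiv1/2$ and $|Y|\le1$ for which all four bounds belong to $\mathcal F$ at every level in $[1,2\Gamma]$.

**Theorem 3.** Let $\|\cdot\|$ be a seminorm and $k=\lceil n/\Gamma\rceil$. Suppose that an estimator satisfies $\mathbb P(\|\hat\tau-\overline\tau(\cdot;\Gamma)\|>\rho)\le\gamma$ throughout $\mathcal M(\mathcal F,\Gamma)$. Consider $k$ independent observations $(X,Z)$ with $X\sim P_X$ and $Z\mid X\sim\operatorname{Bernoulli}(f(X))$. Then some randomized estimator based on these observations satisfies
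$$\mathbb P(\|\hat f-f\|>4\rho)\le\gamma+\exp(-k/3)$$
for every $[0,1]$-valued $f\in\mathcal F$.

Consequently, for $\mathcal F=\Sigma(s,L)$ and uniform $P_X$, the minimax error for $\overline\tau(\cdot;\Gamma)$ has order $\nu^{-s/(2s+d)}$ at an interior point and in $L^2$, and order $(\log\nu/\nu)^{s/(2s+d)}$ in supremum norm. This holds uniformly in $(n,\Gamma)$ once $\nu=n/\Gamma$ exceeds a constant.

We next show why our assumptions take the form they do. In each case below the target is a constant function, and yet no sample size is enough.

**Theorem 4.** Fix $\Gamma>1$. Let $X$ be uniform on $[0,1]^d$, and let $\|\cdot\|$ be a seminorm with $\|1\|=1$. For every $n$, the minimax value of $\mathbb E\|\hat\tau-\overline\tau(\cdot;\Gamma)\|$ is bounded below as follows.

(a) *An isolated level.* Let $I$ be an open interval containing $\Gamma$. Consider laws with $e_t\equiv1/2$ whose four bounds are constant in $x$ at level $\Gamma$ and at every level outside $I$. The minimax error is at least a constant $c(\Gamma,I)>0$.

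(b) *Structure on the CATE bounds only.* Consider laws with $e_t\equiv1/2$ for which $\overline\tau$ and $\underline\tau$ are constant in $x$ at every level. The minimax error is at least $\omega_\Gamma/2$.

(c) *Propensity error.* Let $\eta\le1/4$. Consider laws with $|e_t-1/2|\le\eta$ whose four bounds are constant in $x$ at every level. The minimax error is at least $\omega_\Gamma^2\eta/8$.

Thus the linear term $\eta$ in Theorems 1 and 2 is unavoidable when $\Gamma$ is bounded away from one.

### 4.6 Personalized decisions and minimax regret rates

Interpret outcomes as losses and fix a default policy $\pi_0:\mathcal X\to\{0,1\}$. Following [10], the worst-case regret $\overline R(\pi)$ is the supremum of $\mathbb E[(\pi-\pi_0)(X)\tau(X)]$ over all $\tau$ between the bounds. Here we use the sharp bounds.

Let $b(x)=\overline\tau(x;\Gamma)$ where $\pi_0(x)=0$, and $b(x)=\underline\tau(x;\Gamma)$ elsewhere. Let $\hat b$ be its plug-in estimate, and put $\hat\pi=\mathbb I(\hat b<0)$.

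**Theorem 5.** We have $\overline R(\hat\pi)-\min_\pi\overline R(\pi)\le\|\hat b-b\|_{L^1(P_X)}$. Suppose in addition that all four bounds satisfy the conditions of Corollary 2, and that $\mathbb P(0<|b(X)|\le v)\le Mv^\alpha$ for all $v>0$, where $\alpha\ge0$. Then the local estimator gives
$$\mathbb E\overline R(\hat\pi)-\min_\pi\overline R(\pi)\le C(\Gamma/n)^{s(1+\alpha)/(2s+d)},$$
with $C$ depending only on $(s,L,d,\delta,\kappa,M,\alpha)$.

### 4.7 Extension: second-order dependence on the propensity

The example behind Theorem 4(c) has discrete outcomes. With a bounded outcome density, an influence-function correction in the manner of [6, 17] makes the propensity error second order. The quantile term is still absent.

**Theorem 6.** Suppose that $\delta\le e,\hat e\le1-\delta$, and that $Y\mid X=x,T=t$ has a density bounded by $1/\delta$ for every $x$. There are an estimator $\hat\mu$ based on $2n$ observations and a constant $C=C(\kappa,\delta,\Gamma)$ such that, for each $z\ge1$, with probability at least $1-C\exp(-z)$,
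$$\|\hat\mu-\mu(\cdot;\Gamma)\|_{L^2(P_X)}\le C\{\mathcal R_n(\Gamma)+\eta^2+\sqrt{z/n}\}.$$

### 4.8 Practical considerations

**Computation.** Our guarantees are statistical, and the constants are not optimized. For fixed $d$ and $r$, the local estimator searches over $\exp(O(\log^2n))$ cascades. The global estimator also searches over the dictionary. We do not give a polynomial-time implementation.

**Choice of class.** The class must approximate the arm-specific bounds in supremum norm. Several dictionaries can be interleaved, and Theorem 1 then adapts to the best of them. The approximating function may change arbitrarily from one level to another.

## 5 Conclusion

Sharp bounds on individual-level causal effects can be learned under assumptions on the arm-specific bounds alone. Structure over a short range of sensitivity levels replaces all conditions on quantiles and outcome densities, while structure at an isolated level does not. Over Hölder classes, allowing confounding of strength $\Gamma$ costs a factor of order $\Gamma$ in sample size, and this cost is unavoidable.

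## Appendix A. Population bounds and cascades

Fix $\Gamma>1$ and $\epsilon>0$, and use the notation of (5). Write $\omega=\omega_\Gamma$ and $\theta=1/(1+\Gamma)$. For a bounded variable $W$ and $\lambda\in(0,1]$, put
$$A_W(\lambda)=\frac1{\lambda\theta}\int_{1-\theta}^{1-\theta+\lambda\theta}Q_W(v)\,dv,\qquad\mathcal E_W(q)=\omega\{q+\theta^{-1}\mathbb E(W-q)_+-\mathsf C_\Gamma(W)\}.$$
The function $A_W$ is nondecreasing. All distributions in this appendix are conditional on $X=x,T=t$, so that $\mathcal E(x,q)=\mathcal E_V(q)$.

**Lemma 1.** Let $|W|\le1$, and suppose that the numbers $p_k$ satisfy
$$A_W(\lambda_k)\le p_k\le A_W(\lambda_k)+2^{-k},\qquad1\le k\le K.$$
Then (4) gives $q_K=\min(1,p_1,\dots,p_K)\in[-1,1]$, and $\mathcal E_W(q_K)\le240\epsilon/\kappa$.

*Proof.* We have $1-p_1\le2$. For $k\ge2$, monotonicity of $A_W$ gives $p_{k-1}-p_k\le2^{1-k}$. By induction the lower truncation in (4) never changes the result, which proves the first claim.

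Write $q=q_K$. Both $1$ and every $p_k$ are at least $Q_W(v)$ for all $v<1-\theta$, so the same is true of $q$. Hence
$$\mathcal E_W(q)=\frac\omega\theta\int_{1-\theta}^1\{q+(Q_W-q)_+-Q_W\}=\frac\omega\theta\int_{1-\theta}^1(q-Q_W)_+.$$
The set $\{v\in(1-\theta,1):Q_W(v)<q\}$ is an initial subinterval. Call its length $\lambda\theta$. If $\lambda=0$, the excess loss is zero. Otherwise
$$\mathcal E_W(q)=\omega\lambda\{q-A_W(\lambda)\}.$$

Let $k$ be the number of $j\in\{1,\dots,K\}$ with $\lambda_j\le\lambda$. Then $q-A_W(\lambda)\le2^{1-k}$. For $k=0$ this follows from boundedness, and for $k\ge1$ it follows from $q\le p_k\le A_W(\lambda)+2^{-k}$.

If $k<K$, then $\lambda<\lambda_{k+1}$. If $k=K$, then $\lambda\le1<3\lambda_{K+1}/\kappa$. In both cases
$$\mathcal E_W(q)\le\omega\cdot\frac{3\lambda_{k+1}}\kappa\cdot2^{1-k}=\frac{240\epsilon}\kappa.\qquad\blacksquare$$

**Lemma 2.** Let $k\le K$. Suppose that at the point $x$ the functions $f_0,f_1,f_2$ are within $\epsilon$ of $\mu(\cdot;1),\mu(\cdot;\Gamma),\mu(\cdot;\Gamma_k)$, respectively. Then
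$$\big|p_k[f_0,f_1,f_2](x)-2^{-k-1}-A_W(\lambda_k)\big|\le2^{-k-2}\tag{7}$$
holds for $W=\tilde V:=(1-\hat e)m+(1-e)(Y-m)$. If $|\hat e(x)-e(x)|\le\epsilon$, it also holds for $W=V$.

*Proof.* Since $1/(1+\Gamma_k)=(1-\lambda_k)\theta$, equation (1) gives
$$\mathsf C_\Gamma(Y)-(1-\lambda_k)\mathsf C_{\Gamma_k}(Y)=\lambda_kA_Y(\lambda_k).$$
If the true bounds are substituted in (6), then by (2) the value of $p_k-2^{-k-1}$ is
$$(1-\hat e)m+(1-e)\{A_Y(\lambda_k)-m\}=A_{\tilde V}(\lambda_k).$$
Since $\omega_{\Gamma_k}\ge\omega$, substituting $f_0,f_1,f_2$ instead changes this value by at most $\epsilon+4\epsilon/(\lambda_k\omega)$. Moreover,
$$|A_V-A_{\tilde V}|=|e-\hat e|\,|A_Y-m|\le2|e-\hat e|.$$
As $\lambda_k\omega\le1/3$, the error in either case is at most
$$3\epsilon+\frac{4\epsilon}{\lambda_k\omega}\le\frac{5\epsilon}{\lambda_k\omega}=2^{-k-2}.\qquad\blacksquare$$

*Proof of Proposition 1.* For $\Gamma=1$ the excess loss vanishes, so let $\Gamma>1$. Choose $\epsilon$-approximations to the bounds at the levels $1,\Gamma,\Gamma_1,\dots,\Gamma_K$. They exist because the infimum in Definition 2 is attained over a finite set or a finite-dimensional space.

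In (a), the resulting functions (6) belong to $\mathcal P_k$. By (7) they satisfy the hypothesis of Lemma 1 for $W=V$ at every $x$.

In (b), these functions belong to $\Pi+(1-\hat e)\Pi$, and (7) shows that they are bounded by 2 on $B$. Replace each by an element of $\mathcal P_k$ within distance $2^{-k-2}$. By (7), the replacement lies between $A_V(\lambda_k)$ and $A_V(\lambda_k)+2^{-k}$ throughout $B$. Finally, $\epsilon\ge1/n$ implies $K\le J$. Lemma 1 applies again. $\blacksquare$

## Appendix B. The interval estimators

*Proof of Proposition 2.* Take $q=q_{K'}\in\mathcal Q$, generated by $q_0\ge q_1\ge\dots\ge q_{K'}$. By (4), $q\ge-3$. Since $V_i\le1=q_0$,
$$(V_i-q(X_i))_+=\sum_{k=1}^{K'}\xi_{ik},\qquad\xi_{ik}=(V_i-q_k(X_i))_+-(V_i-q_{k-1}(X_i))_+\in[0,2^{2-k}].$$
The variables $\xi_{ik}$ depend on the cascade only through $(p_1,\dots,p_k)$. There are at most $\exp(k^2H_0)$ such sequences.

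For each sequence, Bernstein's inequality and $\operatorname{Var}\xi_{ik}\le2^{2-k}\mathbb E\xi_{ik}$ give
$$\Big|\sum_ia_i(\xi_{ik}-\mathbb E\xi_{ik})\Big|\le\Big(2^{3-k}k^2H\sum_ia_i^2\mathbb E\xi_{ik}\Big)^{1/2}+2^{2-k}k^2H\|a\|_\infty,$$
except with probability $2\exp(-k^2H)$. All these inequalities therefore hold together except with probability $2\sum_{k\ge1}\exp(-k^2z)\le3\exp(-z)$.

Put $v(q)=\sum_ia_i^2\mathbb E(V_i-q(X_i))_+$. Because the increments are nonnegative, $\sum_ia_i^2\mathbb E\xi_{ik}\le v(q)$. Also $\sum_kk2^{(3-k)/2}\le24$ and $\sum_kk^22^{2-k}=24$. So the centered sum
$$Z(q)=\sum_ia_i\{(V_i-q(X_i))_+-\mathbb E(V_i-q(X_i))_+\}$$
satisfies
$$|Z(q)|\le24\sqrt{Hv(q)}+24H\|a\|_\infty\quad\text{for every }q\in\mathcal Q.$$
By Hoeffding's inequality, $\sum_ia_iY_i$ and $\sum_ia_iV_i$ are both within $\|a\|_2\sqrt{2z}$ of their means, except with probability $4\exp(-z)$. None of these events involves $\Gamma$.

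Work on their intersection and fix any $\Gamma\ge1$. Write $c=\omega_\Gamma(1+\Gamma)\le\Gamma$ and $\mathcal E_a(q)=\sum_ia_i\mathcal E(X_i,q(X_i))$. The definition of the excess loss, together with $q\ge-3$, gives
$$c\,\mathbb E(V_i-q(X_i))_+\le\mathcal E(X_i,q(X_i))+4.$$
Hence $c^2v(q)\le\Gamma\{\|a\|_\infty\mathcal E_a(q)+4\|a\|_2^2\}$. Using $24\sqrt{xy}\le x+144y$, we obtain
$$c|Z(q)|\le\mathcal E_a(q)+48\|a\|_2\sqrt{\Gamma H}+168\|a\|_\infty\Gamma H.$$
Adding the two Hoeffding bounds and using (3),
$$\Big|\sum_ia_i\psi_i(q(X_i))-\sum_ia_i\tilde\mu(X_i;\Gamma)-\mathcal E_a(q)\Big|\le\mathcal E_a(q)+R_\Gamma.$$
Minimizing over $q$ gives both inequalities. $\blacksquare$

*Proof of Theorem 1.* Write $\mu=\mu(\cdot;\Gamma)$ and $c=c_\kappa$. Put
$$\rho=\mathcal R_n(\Gamma)+\eta+\sqrt{\Gamma z/n},\qquad\Delta^*=\lceil n\rho^2/\Gamma\rceil.$$
Then $\Delta^*\ge z$ and $\rho\le\epsilon_{\Delta^*}\le\sqrt2\rho$. If $\Delta^*>n$, then $\rho>1$ and the claim is trivial, so assume $\Delta^*\le n$. Any minimizer in $\mathcal R_n(\Gamma)$ is at most $\Delta^*$. The hypothesis of Proposition 1(a) therefore holds for all $\Delta\ge\Delta^*$.

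**Step 1: pairwise comparisons.** Fix $\Delta\in\{\Delta^*,\dots,n\}$ and write $\epsilon=\epsilon_\Delta$. The weights $a=a^{f,f'}$ satisfy
$$\|a\|_1\le\|f-f'\|_n,\qquad\|a\|_2=\|f-f'\|_n/\sqrt n,\qquad\|a\|_\infty\le2/n.$$
Apply Proposition 2 to $a_+$, with both $H_0$ and the confidence parameter equal to $3\Delta$. Take a union bound over the at most $\exp(2\Delta)$ ordered pairs, which also covers the weights $a_-$. By Proposition 1(a) and (3), except with probability $7\exp(-\Delta)$,
$$\Big|S_\Gamma(a_\pm)-\sum_i(a_\pm)_i\,\mu(X_i)\Big|\le(482/\kappa+125)\,\epsilon\|f-f'\|_n+2016\,\epsilon^2.$$
It follows that, for all $f,f'\in\mathcal F_\Delta$,
$$\big|\Phi_\Delta(f,f')-\|f-\mu\|_n^2+\|f'-\mu\|_n^2\big|\le c(\epsilon\|f-f'\|_n+\epsilon^2).\tag{8}$$

**Step 2: the error at a fixed index.** Choose $f^*\in\mathcal F_\Delta$ with $\sup|f^*-\mu|\le\epsilon$, and put $w=\|\hat f_\Delta-\mu\|_n$. By (8) and the triangle inequality,
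$$w^2-c\epsilon w-(1+2c)\epsilon^2\le\Phi_\Delta(\hat f_\Delta,f^*)\le\max_{f'}\Phi_\Delta(f^*,f')\le(1+2c+c^2/4)\epsilon^2.$$
Thus $(w-c\epsilon/2)^2\le(2+4c+c^2/2)\epsilon^2\le c^2\epsilon^2$, and so $w\le\frac32c\epsilon$.

**Step 3: selection.** Except with probability $7\sum_{\Delta\ge\Delta^*}\exp(-\Delta)\le12\exp(-z)$, Step 2 applies to all $\Delta\in\{\Delta^*,\dots,n\}$. Then $\Delta^*$ meets the selection criterion. Hence $\hat\Delta\le\Delta^*$, so $\hat f_{\hat\Delta}\in\mathcal F_{\Delta^*}$, and
$$\|\hat f_{\hat\Delta}-\mu\|_n\le3c\epsilon_{\Delta^*}+\tfrac32c\epsilon_{\Delta^*}.$$

**Step 4: the population norm.** For a fixed function $g$ with $|g|\le2$ and $\|g\|_{(t)}>0$, the multiplicative Chernoff bound gives
$$\mathbb P\big(\|g\|_n^2\le\|g\|_{(t)}^2/2\big)\le\exp(-n\|g\|_{(t)}^2/32).\tag{9}$$
So, except with probability $\exp(-\Delta^*)$, every $f\in\mathcal F_{\Delta^*}$ satisfies
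$$\|f-\mu\|_{(t)}^2\le\max\{2\|f-\mu\|_n^2,\ 64\Delta^*/n\}.$$
Together with Step 3, this gives $\|\hat f_{\hat\Delta}-\mu\|_{(t)}\le9c\rho$. $\blacksquare$

*Proof of Corollary 1.* List minimal $2^{-j}$-nets of the class for $j=0,1,\dots$, truncating their elements to $[-1,1]$. The first $j+1$ nets have at most $(j+1)\exp(C2^{jp})$ elements in total. Hence $\operatorname{app}(\mathcal F_\Delta;\Gamma)\le C\Delta^{-1/p}$. Take $\Delta=\lceil(n/\Gamma)^{p/(2+p)}\rceil$. $\blacksquare$

*Proof of Theorem 2.* Put $M=nh^d$. The error never exceeds 2, so we may assume $z\le c_0M$ for a small constant $c_0$.

The design condition implies that the least eigenvalue of $\mathbb EG$ is at least a constant multiple of $M$. Each entry of $G$ is a sum of independent $[0,1]$-valued variables with total mean at most $M/\delta$. By Bernstein's inequality, all entries are within $\sqrt{2Mz/\delta}+z$ of their means, except with probability $2N^2\exp(-z)$.

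For small $c_0$, on this event, $G$ has least eigenvalue at least $M/C$. Also $|I_B|\le CM$, since $|I_B|$ is an entry of $G$. Each weight vector $a=(\ell_{ij})_i$ therefore satisfies
$$\|a\|_\infty\le C/M,\qquad\|a\|_2\le C/\sqrt M,\qquad\|a\|_1\le C.$$

Apply Proposition 2 to the positive and negative parts of these $N$ vectors. Set $\epsilon=\max\{\operatorname{app}_B(\Pi;\Gamma),\eta_B,1/n\}$. By Proposition 1(b) and (3), except with further probability $14N\exp(-z)$,
$$\Big|S_\Gamma((\ell_{ij})_i)-\sum_i\ell_{ij}\mu(X_i;\Gamma)\Big|\le C\{\epsilon+\sqrt{\Gamma z/M}+\Gamma z/M\}$$
for all $j$ and all $\Gamma\ge1$.

The weights reproduce polynomials: $\sum_{i,j}u_j(x)\ell_{ij}f(X_i)=f(x)$ for $f\in\Pi$. Subtracting an $\epsilon$-approximation to $\mu(\cdot;\Gamma)$ shows that
$$\sup_{x\in B}\Big|\sum_{i,j}u_j(x)\ell_{ij}\mu(X_i;\Gamma)-\mu(x;\Gamma)\Big|\le C\epsilon.$$
Truncation cannot increase the error, and $1/n\le\sqrt{\Gamma z/M}$. If $\Gamma z\le M$, the term $\Gamma z/M$ is at most its square root. Otherwise the claim is trivial. $\blacksquare$

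*Proof of Corollary 2.* Taylor's theorem gives $\operatorname{app}_B(\Pi;\Gamma)\le Ch^s$. For the first bound, take $1/h=\lceil\nu^{1/(2s+d)}\rceil$ and integrate the tail in Theorem 2. For the second, take $1/h=\lceil(\nu/\log\nu)^{1/(2s+d)}\rceil$. Apply Theorem 2 on each of the $h^{-d}$ cubes with $z+d\log(1/h)$ in place of $z$, take a union bound, and integrate. $\blacksquare$

*Proof of Corollary 3.* By (1) and (2), $\mu(x;\Gamma')$ is the minimum over $q\in[-1,1]$ of
$$\frac1{e(x)}\int_{-1}^1\Big[y+(1-e(x))\omega_{\Gamma'}\{q-y+(1+\Gamma')(y-q)_+\}\Big]f_t(y\mid x)\,dy.$$
The first and second $x$-derivatives of these functions are bounded uniformly over $q$ and $\Gamma'\le2\Gamma$. So, for a single constant $C$, each $\mu(\cdot;\Gamma')$ is $C$-Lipschitz and $\mu(x;\Gamma')-C|x|^2$ is concave.

By Bronshtein's theorem [4], uniformly bounded and uniformly Lipschitz concave functions on the cube have supremum-norm entropy $O(\epsilon^{-d/2})$. Theorem 1 and Corollary 1 with $p=d/2$ give (a). The Lipschitz property gives $\operatorname{app}_B(\Pi;\Gamma)=O(h)$, so Theorem 2 gives (b). $\blacksquare$

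## Appendix C. Lower bounds

*Proof of Theorem 3.* Given $f$, let $T$ be a fair coin and let $\xi\sim\operatorname{Bernoulli}(1/(1+2\Gamma))$. Take these independent of each other and of $(X,Z)$, and set $Y=T\xi Z$.

Both control bounds vanish, and $m_1=f/(1+2\Gamma)$. For $\Gamma'\le2\Gamma$ we have $m_1\le1/(1+\Gamma')\le1-m_1$, so (2) gives
$$\overline\mu_1(\cdot;\Gamma')=\frac{1+\Gamma'}{2(1+2\Gamma)}f,\qquad\underline\mu_1(\cdot;\Gamma')=\frac{1+1/\Gamma'}{2(1+2\Gamma)}f.$$
This law belongs to $\mathcal M(\mathcal F,\Gamma)$. Its target is $\overline\tau(\cdot;\Gamma)=\beta f$ for a known constant $\beta\ge1/4$.

To simulate $n$ observations from this law, first draw $(T_i,\xi_i)$. If $T_i\xi_i=1$, use the next regression observation as $(X_i,Y_i)$. Otherwise draw $X_i\sim P_X$ and set $Y_i=0$. The number of regression observations needed is binomial with mean at most $k/4$. By Chernoff's bound it exceeds $k$ with probability at most $\exp(-k/3)$. Output $\hat\tau/\beta$ if the simulation succeeds, and zero otherwise. This proves the reduction.

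For the Hölder class we use the classical regression lower bounds [20, 21], which cover Bernoulli responses. They provide $c>0$ such that, for all large $k$, every estimator has error above $ck^{-s/(2s+d)}$ with probability at least $c$ for some $[0,1]$-valued $f\in\Sigma(s,L)$. This holds at a given interior point and in $L^2$. In supremum norm it holds with $c(\log k/k)^{s/(2s+d)}$. The reduction transfers these bounds once $\exp(-k/3)\le c/2$. Corollary 2 gives the matching upper bounds. $\blacksquare$

*Proof of Theorem 4.* We use a random-partition argument of the kind found in [18]. Let $P_+$ and $P_-$ be two laws of $(T,Y)$ with the same value of $\overline\tau$ at level $\Gamma$. Suppose that the value under $P_0=(P_++P_-)/2$ is larger by $g>0$.

Partition $[0,1]^d$ into $M$ cells of equal volume. Assign $P_+$ or $P_-$ to each cell by independent fair coins. With probability at least $1-n^2/M$, the observations fall in distinct cells. Given such covariates, the pairs $(T_i,Y_i)$ are independent with law $P_0$.

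The averaged law of the sample is therefore within total variation $n^2/M$ of the law that uses $P_0$ at every $x$. By the triangle inequality, the averaged risk and the risk under $P_0$ sum to at least $g(1-n^2/M)$. Letting $M\to\infty$ shows that the minimax error is at least $g/2$, provided all these laws belong to the class. It remains to choose $P_\pm$.

(a) Let $T$ be fair and let control outcomes be zero. Put $v_0=\Gamma/(1+\Gamma)$. Choose $w>0$ so small that $(v_0-2w,v_0+2w)$ lies in $(1/2,1)$ and in the image of $I$ under $\Gamma'\mapsto\Gamma'/(1+\Gamma')$.

Let the quantile function of the treated outcome equal $-1$ below this interval and $1$ above it. On the four successive subintervals of length $w$, give it the values
$$\left(-1,\tfrac13,\tfrac13,\tfrac13\right)\text{ under }P_+,\qquad\left(-\tfrac13,-\tfrac13,-\tfrac13,1\right)\text{ under }P_-.$$
Both quantile functions integrate to $-2w/3$ over the left half and to $2w/3$ over the right half. The means therefore agree, as do the upper bounds at $\Gamma$ and at all levels outside $I$. The lower bounds agree at every level, because they depend only on the mean and on quantiles below $1/2$.

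Under $P_0$, the right half consists of mass $3w/2$ at $1/3$ and mass $w/2$ at $1$. Its integral is $w$. Hence $g=\omega_\Gamma(1+\Gamma)w/6$.

(b) Let $T$ be fair, and let $Y=\pm1$ in both arms under $P_\pm$. Both CATE bounds are zero at every level. Under $P_0$ the outcome is a fair sign in both arms, so $\overline\mu_1=\omega_\Gamma/2=-\underline\mu_0$. Hence $g=\omega_\Gamma$.

(c) Under $P_\pm$, let $\mathbb P(T=1)=1/2\pm\eta$. Let control outcomes be zero, and let the treated outcome be a fair sign divided by $2\mp4\eta$. Under both laws, the treated upper and lower bounds at level $\Gamma'$ are $\omega_{\Gamma'}/4$ and $-\omega_{\Gamma'}/4$.

Under $P_0$, treatment is fair and the treated outcome has mean zero. Its quantile function is at least $1/2+\eta$ on $(3/4,1)$ and at least $1/2-\eta$ on $(1/2,3/4)$. Therefore
$$\mathsf C_\Gamma\ge\tfrac12+\eta\min\{1,(\Gamma-1)/2\}\ge\tfrac12+\eta\omega_\Gamma/2.$$
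Hence $g\ge\omega_\Gamma^2\eta/4$. $\blacksquare$

## Appendix D. Policy learning

*Proof of Theorem 5.* Maximizing pointwise over $\tau$ gives $\overline R(\pi)=\mathbb E[(\pi-\pi_0)(X)b(X)]$. This is minimized by $\pi^*=\mathbb I(b<0)$, and
$$\overline R(\hat\pi)-\overline R(\pi^*)=\int|b|\,\mathbb I(\hat\pi\ne\pi^*)\,dP_X\le\int|b|\,\mathbb I(|\hat b-b|\ge|b|)\,dP_X.$$
The first claim follows.

For the second, put $\rho=(\Gamma/n)^{s/(2s+d)}$ and use the first bandwidth in the proof of Corollary 2. Theorem 2 gives $\mathbb P(|\hat b(x)-b(x)|\ge v)\le C\exp(-cv^2/\rho^2)$ for all $x$ and $v>0$. Split the integral into the set $\{0<|b|\le\rho\}$ and the shells $\{2^j\rho<|b|\le2^{j+1}\rho\}$. Its expectation is at most
$$M\rho^{1+\alpha}+CM\sum_{j\ge0}(2^{j+1}\rho)^{1+\alpha}\exp(-c4^j)\le C\rho^{1+\alpha}.\qquad\blacksquare$$

## Appendix E. Estimated propensities

*Proof of Theorem 6.* Constants may depend on $(\kappa,\delta,\Gamma)$. For $\Gamma=1$ the global estimator does not use $\hat e$, so Theorem 1 applies with $\eta=0$. For $\eta>\delta$ the claim is trivial. Assume therefore that $\Gamma>1$ and $\eta\le\delta$. Put
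$$\rho=\mathcal R_n(\Gamma)+\eta^2+\sqrt{\Gamma z/n},\qquad g=\mu(\cdot;\Gamma)-m.$$

**The estimator.** On the first $n$ observations, compute $\hat g=\hat\mu^{\rm glob}(\cdot;\Gamma)-\hat\mu^{\rm glob}(\cdot;1)$. Then $|\hat g|\le2$. Since $\mathcal R_n(1)\le\mathcal R_n(\Gamma)$, Theorem 1 gives $\|\hat g-g\|_{L^2(P_X)}\le C(\rho+\eta)$, except with probability $26\exp(-z)$. Condition on a first sample for which this holds.

On the other $n$ observations, run the global estimator with two changes. Replace $c_\kappa$ by a sufficiently large constant, and replace $S_\Gamma(a^{f,f'})$ by
$$S_\Gamma(a^{f,f'})-\frac1n\sum_i\Big[(f-f')\frac{\hat e\hat g}{1-\hat e}\Big](X_i)\,\{D_i-\hat e(X_i)\}.$$
It suffices to prove (8), with failure probability $C\exp(-\Delta)$, for each $\Delta$ with $\epsilon=\epsilon_\Delta\ge\rho$. Steps 2–4 in the proof of Theorem 1 then apply with the new constants.

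**The excess loss.** We have $\tilde V=(1-e)Y+(e-\hat e)m$, so $|\tilde V|\le1$. Lemmas 1 and 2 give $q\in\mathcal Q$ with $|q|\le1$ and $\mathcal E_{\tilde V}(q)\le C\epsilon$ at every $x$. This step does not require $\eta\le\epsilon$.

At a fixed $x$, put
$$y_0=m+\frac{q-(1-\hat e)m}{1-e},\qquad y_1=\frac q{1-\hat e}.$$
Then $|y_1-y_0|\le2\eta/\delta^2$. By affine equivariance,
$$\mathcal E_{\tilde V}(q)=(1-e)\mathcal E_Y(y_0),\qquad\mathcal E_V(q)=(1-\hat e)\mathcal E_Y(y_1).$$
The function $\mathcal E_Y$ is nonnegative on $\mathbb R$, and its derivative is Lipschitz with constant $L_0=\Gamma/\delta$. Hence $(\mathcal E_Y')^2\le2L_0\mathcal E_Y$, and Taylor's inequality gives
$$\mathcal E_Y(y_1)\le2\mathcal E_Y(y_0)+L_0(y_1-y_0)^2.$$
It follows that $\mathcal E(x,q(x))\le C(\epsilon+\eta^2)\le C\epsilon$. As in Step 1 of Theorem 1, Proposition 2 now gives, except with probability $7\exp(-\Delta)$,
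$$\Big|S_\Gamma(a^{f,f'})-\sum_ia_i^{f,f'}\tilde\mu(X_i;\Gamma)\Big|\le C(\epsilon\|f-f'\|_n+\epsilon^2)\quad\text{for all }f,f'\in\mathcal F_\Delta.$$

**The correction.** Since $\tilde\mu-\mu=(e-\hat e)g/(1-e)$, the remaining error is $n^{-1}\sum_i(f-f')(X_i)\zeta_i$, where
$$\zeta_i=D_i\frac{(e-\hat e)g}{1-e}(X_i)-\{D_i-\hat e(X_i)\}\frac{\hat e\hat g}{1-\hat e}(X_i).$$
These variables are bounded by a constant, and
$$\mathbb E[\zeta_i\mid X_i]=\Big[(e-\hat e)\Big(\frac{eg}{1-e}-\frac{\hat e\hat g}{1-\hat e}\Big)\Big](X_i).$$
This conditional mean has $L^2(P_X)$ norm at most $C\eta(\eta+\rho)\le C\epsilon$. By the Cauchy–Schwarz inequality, Bernstein's inequality and a union bound over pairs, except with probability $2\exp(-\Delta)$,
$$\Big|\frac1n\sum_i(f-f')(X_i)\zeta_i\Big|\le C(\epsilon\|f-f'\|_{L^2(P_X)}+\epsilon^2).$$
Finally, overlap and (9) give $\|f-f'\|_{L^2(P_X)}\le C(\|f-f'\|_n+\epsilon)$ for all pairs, except with probability $\exp(-\Delta)$. This proves (8) and hence the theorem. $\blacksquare$
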